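# A Pruned Ascent Approach to Convergence of PPO under Unlimited Sample Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clipping is meant to let Proximal Policy Optimization (PPO) train safely for many epochs on the same rollouts. Convergence proofs instead keep the policy near the sampling policy by other means. We prove that clipping suffices on its own, provided the advantage estimates are noisy enough to take both signs. In every finite MDP, for every policy class and every inner optimizer that does not decrease it, the sampled clipped objective is, up to a second-order error, a lower bound for the increase of one bounded potential. It follows that PPO with random reshuffling reaches stationarity at rate $C^{-1/2}$ in the number $C$ of sampling cycles. The bound grows neither with the number of epochs nor with their total step length, and the clipping range acts as the step size. The mechanism needs both noise and asymmetric clipping: in a four-state MDP, PPO oscillates forever if it is given exact advantages, or if it clips symmetrically. We also find the sharp noise threshold above which the expected clipped objective is, up to second order, a dimension-free lower bound for the true improvement.

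## 1 Introduction

Policy gradient methods pay for every gradient with fresh interaction with the environment. PPO [17] lowers this price by training for several epochs on each batch of rollouts. It maximizes

$$\hat{\mathbb E}_t\big[\min\big(r_t\hat{\mathbb A}_t,\ \mathrm{clip}(r_t,1-\epsilon,1+\epsilon)\hat{\mathbb A}_t\big)\big],$$

where $r_t$ is the ratio of new to old action probability and $\hat{\mathbb A}_t$ estimates the advantage. The clip is supposed to replace the explicit trust region of TRPO [16].

Döring et al. [3] describe PPO as a cyclic scheme in which one policy gradient step is followed by biased steps that cost no samples. They prove convergence under random reshuffling. However, their bound (Theorem 6.2 there) contains a term proportional to a power of $x/\epsilon$, where $x$ is their a priori bound on $|\log r_t|$ during a cycle. If $x\ge\epsilon/2$, the result is weaker than the trivial gradient bound. If $x<\epsilon/2$, no sample is ever clipped. There is a real obstacle behind this restriction, since clipping does not confine the ratios [4, 20]. We therefore ask:

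*Can clipping alone make arbitrarily long reuse of a batch safe, and by what mechanism?*

The answer rests on two features that are often simplified away. PPO clips asymmetrically, according to the sign of $\hat{\mathbb A}_t$, and this sign is random. Once a ratio exceeds $1+\epsilon$, the samples with positive estimates are switched off, while those with negative estimates pull the ratio back. Together they act as an exact penalty.

*Main contributions:*

- An ascent inequality for the sampled clipped objective (Theorem 4.3). It needs no smoothness, no coverage and no lower bound on action probabilities. Its potential is the value of a policy from which rare actions have been pruned.
- Convergence under unlimited reuse, for arbitrary inner optimizers (Theorem 6.1) and for the last iterate of reshuffled minibatch ascent (Theorem 6.2). Annealing $\epsilon$ gives almost sure convergence of the values (Corollary 6.3).
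- A counterexample for exact advantages and for symmetric clipping (Theorem 5.2). This answers the question in [3] whether the two clipping rules differ formally.
- A sharp threshold for a dimension-free ascent inequality: the noise level must exceed the action gap (Theorem 5.1).

## 2 Policy Gradient Basics

We consider an MDP with horizon $T$, initial distribution $\mu$, transition kernel $p$ and finite action set $\mathcal A$. Time is part of the state, so the reachable states form a finite disjoint union $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_{T-1}$. Stationary policies are a special case. Put $Z=|\mathcal S||\mathcal A|$. A discount factor $\gamma^t$ is absorbed into the rewards and advantage estimates at time $t$.

Policies $\pi(a;s)$ are strictly positive unless stated otherwise. We write $J,V,Q$ and $\mathbb A=Q-V$ for the expected return, value functions and advantage of $\pi$. The probability of visiting $s$ is $d(s)$, and $\nu(s,a)=d(s)\pi(a;s)$. Primes denote the same objects for a second policy $\pi'$. Sums without an index run over all pairs $(s,a)$, and $x_\pm=\max(\pm x,0)$. We set

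$$r=\frac{\pi'}{\pi},\qquad D(\pi,\pi')=\sum\nu\,|r-1|.$$

Thus $D/(2T)$ is the mean total variation distance between the policies. For a parametrized class, $\nabla J(\theta)=\sum\nu\,\mathbb A\,\nabla\log\pi_\theta$. Throughout, $\epsilon\in(0,1)$.

## 3 Related Work

The closest results are stationarity bounds for PPO with general policy classes. Jin et al. [8] and Döring et al. [3] control the inner loop through small steps. Su et al. [19] also treat a learned critic. They assume a KL budget at all inner iterates and a lower bound on action probabilities, and their error grows like the budget divided by $\epsilon^2$.

Global convergence is known in more structured settings. Huang et al. [7] study a variant based on mirror descent. Liu et al. [12] and Dai et al. [1] treat regularized tabular softmax policies, the latter with reshuffling and an upper bound on the sum of the inner step sizes. Huang et al. [6] prove a statistical benefit of clipping for KL-regularized contextual bandits. We know of no earlier theorem for MDPs and general policy classes in which clipping alone controls cycles of unbounded length.

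The relation between clipping and total variation is discussed in [15]. That the clipped objective is in general no lower bound for the improvement is pointed out in [10], and other failure modes appear in [5]. Shao et al. [18] computed the expected clipped gradient for purely random rewards, which corresponds to the case $\mathbb A=0$ of Proposition 4.1. Our proofs borrow the performance difference identity [9], the epoch-wise view of reshuffling [13], and the Moreau envelope technique [2, 11].

We keep the abstract critic of [3] and add one condition.

**Assumption 3.1.** Given the past, the rollouts of a cycle together with their advantage estimates are i.i.d., and for all $t$:

- Boundedness: $|\sum_{i\ge t}R_i|\le\frac12$ and $|\hat{\mathbb A}_t|\le1$.
- Bias: $\mathbb E\big|\mathbb E[\hat{\mathbb A}_t\mid S_t,A_t]-\mathbb A(S_t,A_t)\big|\le\delta$.
- Two-sided noise: $\mathbb E[(\hat{\mathbb A}_t)_\pm\mid S_t,A_t]\ge\kappa$ for both signs, where $\kappa\in(0,\frac12]$.

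The first condition is a normalization and gives $|Q|\le\frac12$ and $|\mathbb A|\le1$.

**Remark 3.2.** Suppose the only reward is a terminal $\pm\frac12$, and each outcome always has probability at least $p_0$. Then the Monte Carlo estimate $R_{T-1}-V(S_t)$ has $\kappa=p_0^2$. The noise condition can also be enforced in any MDP without adding bias. Rescale so that $|\hat{\mathbb A}_t|\le\frac13$ and add independent fair signs $\pm\frac23$, which gives $\kappa=\frac16$.

## 4 Rethinking Clipping

Sample $n$ rollouts from $\pi$ and flatten them into a buffer of $N=nT$ transitions. After subtracting its value at $\pi'=\pi$, the PPO objective is

$$\hat L(\pi')=\frac1n\sum_{i=1}^N\min\big(\hat{\mathbb A}^i(r^i-1),\ \epsilon|\hat{\mathbb A}^i|\big).$$

Let $w_\pm(s,a)$ be the sum of $(\hat{\mathbb A}^i)_\pm/n$ over the transitions at $(s,a)$. Then $\hat L=L_w$, where

$$L_w(\pi')=\sum\big[w_+\min(r-1,\epsilon)+w_-\min(1-r,\epsilon)\big].$$

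The expected objective $L=\mathbb E\hat L$ has the same form, with weights $\bar w_\pm=\nu\,\mathbb E[\hat{\mathbb A}_\pm\mid s,a]$.

**Proposition 4.1 (Noise is a penalty).** *For unbiased estimates, put $\kappa(s,a)=\min_\pm\mathbb E[\hat{\mathbb A}_\pm\mid s,a]$. Then*

$$L(\pi')=\sum\nu\min\big(\mathbb A(r-1),\epsilon|\mathbb A|\big)-\sum\nu\,\kappa(s,a)\,\big(|r-1|-\epsilon\big)_+.\tag{1}$$

*Proof.* Use $\bar w_\pm=\nu(\mathbb A_\pm+\kappa(s,a))$ and $\min(x,\epsilon)+\min(-x,\epsilon)=-(|x|-\epsilon)_+$. ∎

The first sum is the objective with exact advantages and is at most $T\epsilon$. Hence $L(\pi')\ge0$ forces $D(\pi,\pi')\le T\epsilon(1+1/\kappa)$, however $\pi'$ was found. Symmetric clipping is linear in $\hat{\mathbb A}$, so there the noise averages out and no penalty appears.

A trust region of this kind does not yet give ascent. The new policy may move mass of order $\epsilon$ to an action that was never sampled, and behave badly afterwards. The loss is then as large as the gain of a whole cycle. Our main technical result shows that such losses cannot accumulate.

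**Definition 4.2.** Weights $w_\pm\ge0$ are *$\rho$-accurate* for $\pi$ if $\sum(w_++w_-)\le T$ and, at every pair,

$$|w_+-w_--\nu\mathbb A|\le\rho,\qquad w_\pm\ge\kappa\nu-\rho.$$

**Theorem 4.3 (Pruned ascent inequality).** *There is a constant $M$, depending only on the MDP and $\kappa$, with the following property. For every $\rho>0$ there is a function $\Phi_\rho$ of the policy, with $|\Phi_\rho|\le\frac12$ and $|\Phi_\rho-J|\le M\rho$, such that*

$$\Phi_\rho(\pi')-\Phi_\rho(\pi)\ \ge\ L_w(\pi')-M\epsilon\rho$$

*whenever $\epsilon\le\rho$, the weights $w$ are $\rho$-accurate for $\pi$, and $L_w(\pi')\ge-\rho$. One can take*

$$M=\frac{384Z^2}{\kappa^2p_*}\Big(\frac{80|\mathcal A|^2T}{\kappa}\Big)^T,$$

*where $p_*$ is the smallest positive product $\mu(s_0)\prod_ip(s_{i+1};s_i,a_i)$ along a path. If every policy visits every state with probability at least $d_*>0$, one can take $M=2\cdot10^4\,Z^2|\mathcal A|T/(\kappa^3d_*^2)$.*

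*Sketch of proof.* Delete actions whose probability lies below a history-dependent threshold, renormalize, and let $\Phi_\rho$ be the value of the pruned policy. Rare actions do not affect $\Phi_\rho$. The thresholds decrease geometrically in time, so pruning barely changes the advantage of a surviving action.

Each summand of $L_w$ is concave in $r$, with slopes $w_+$, $w_+-w_-$ and $-w_-$. The corresponding slope of $\Phi_\rho$ is within $O(\rho)$ of the middle one. Because of the noise, it also lies between the outer two. An error therefore arises only from the part of $r-1$ inside $[-\epsilon,\epsilon]$. The details are in Appendix B. ∎

The general constant cannot be made polynomial.

**Proposition 4.4.** *For every $T\ge2$ there is an MDP with three actions and at most $3T$ states in which, for $\kappa=1/(32T)$, Theorem 4.3 requires $M\ge2^T/(32(T+2))$.*

## 5 Deterministic Convergence

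We first consider the expected objective with unbiased estimates. Define the action gap

$$\Gamma=\sup_\pi\max_{s,a,a'}\big|Q(s,a)-Q(s,a')\big|.$$

If the noise exceeds the effect of a single action, no pruning is needed.

**Theorem 5.1 (Sharp noise threshold).** *Let $\delta=0$.*

*(a) If $\kappa\ge(1+T\epsilon)\Gamma$, then all policies $\pi,\pi'$ satisfy*

$$J(\pi')-J(\pi)\ge L(\pi')-\Gamma T^2\epsilon^2.$$

*(b) Let $0<\kappa<\Gamma\le\frac14$. For every $\epsilon$ there are an MDP with $T=2$ and action gap $\Gamma$, an estimator satisfying Assumption 3.1, and a periodic sequence of policies with $L\ge\epsilon(\Gamma-\kappa)^2/(5\Gamma)$ at every step.*

Any potential returns to its initial value along a periodic sequence. Hence, as $\epsilon\to0$, an ascent inequality with an $o(\epsilon)$ error that is uniform in the size of the MDP holds for $\kappa>\Gamma$ and is impossible for $\kappa<\Gamma$.

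Without the penalty in (1), the gradient dynamics can fail in one fixed MDP. Consider the cycles

$$\theta_{c,e+1}=\theta_{c,e}+\eta\,g(\theta_{c,e},\theta_{c,0}),\quad e<K,\qquad\theta_{c+1,0}=\theta_{c,K},$$

where $g$ is one of

$$g^{\rm exact}=\sum\nu\mathbb A\nabla r\;\mathbf 1_{\mathbb A(r-1)\le\epsilon|\mathbb A|},\qquad g^{\rm sym}=\sum\nu\mathbb A\nabla r\;\mathbf 1_{|r-1|\le\epsilon}.$$

The first is PPO with exact advantages. The second is the surrogate gradient of [3], which is the mean of the symmetrically clipped gradient for every unbiased estimator.

**Theorem 5.2 (Noise and asymmetry are both needed).** *There is an MDP with four states, two actions and $T=2$ such that the following holds for every $\epsilon\le0.3$. There are a log-linear policy class with features of norm at most one, a nonempty open set of initial parameters, and $H_0<\infty$ such that, whenever $\eta\le\epsilon^2/20$ and $\eta K\ge H_0$, both schemes satisfy*

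$$|\nabla J(\theta_{c,0})|\ge\tfrac1{20}\quad\text{and}\quad J(\theta_{c,0})<\sup_\theta J(\theta)-\tfrac14\qquad\text{for all }c.$$

*In this MDP the Monte Carlo estimator satisfies Assumption 3.1 with $\delta=0$ and $\kappa=\frac1{16}$.*

The dependence on the cycle length in the deterministic theorem of [3] thus cannot be removed. On the same instances, Theorem 6.2 shows that PPO with Monte Carlo estimates drives the average gradient norm down to $O(\epsilon)$. Replacing the estimates by their exact means destroys this convergence.

## 6 Reshuffling Analysis: Convergence under Unlimited Reuse

In cycle $c$, PPO samples $n$ rollouts from $\pi_c$, forms the objective $\hat L_c$, and returns $\pi_{c+1}$. Put

$$\rho=\epsilon+\delta+2\sqrt{\log(1/\epsilon)/n}.$$

We allow $n=\infty$, meaning that the expected objective is used. For a policy class $\mathcal P$, let $\mathcal N(\pi)$ be the set of $\pi'\in\mathcal P$ with $|r-1|\le\epsilon$ everywhere.

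**Theorem 6.1 (Arbitrary inner loops).** *Under Assumption 3.1, suppose that $\hat L_c(\pi_{c+1})\ge-\epsilon$ for all $c$. Then*

$$\frac1C\sum_{c<C}\mathbb E\,\hat L_c(\pi_{c+1})\le\frac1C+2M\epsilon\rho.$$

*If moreover $\pi_c\in\mathcal P$ and $\hat L_c(\pi_{c+1})\ge\sup_{\mathcal N(\pi_c)}\hat L_c$ for all $c$, then*

$$\frac1C\sum_{c<C}\mathbb E\sup_{\pi'\in\mathcal N(\pi_c)}\frac{J(\pi')-J(\pi_c)}{\epsilon}\le\frac1{\epsilon C}+3M\rho.$$

The first hypothesis can be checked on the buffer. It covers any network, any optimizer and any number of epochs. The second conclusion is a stationarity bound that does not refer to a parametrization.

For reshuffled gradient ascent no check is needed. We use the scheme of [3] with the original asymmetric clip.

> **Algorithm 1: one cycle of reshuffled PPO** (batch size $B$, $m=N/B$)
>
> 1. Set $\theta\leftarrow\theta_{c,0}$, sample $n$ rollouts and fill the buffer.
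> 2. For $e=0,\dots,K-1$, shuffle the buffer and split it into $m$ minibatches. For each minibatch $\mathcal B$ in turn, set
> $$\theta\leftarrow\theta+\eta_e\frac TB\sum_{i\in\mathcal B}\hat{\mathbb A}^i\,\nabla r^i(\theta)\,\mathbf 1_{\hat{\mathbb A}^i(r^i(\theta)-1)\le\epsilon|\hat{\mathbb A}^i|}.$$
> Denote the result of the epoch by $\theta_{c,e+1}$.
> 3. Return $\theta_{c+1,0}=\theta_{c,K}$.

For $n=\infty$ an epoch is one full gradient step and $m=1$. Write

$$\bar\eta_e=m\eta_e,\qquad H=\sum_{e<K}\bar\eta_e,\qquad\sigma=\Big(\sum_{e<K}\bar\eta_e^2\Big)^{1/2}.$$

**Theorem 6.2 (Convergence of PPO).** *Let Assumption 3.1 hold. Suppose the score $\nabla\log\pi_\theta$ is $L_s$-Lipschitz and, after rescaling $\theta$, bounded by one. If $\sigma\le\epsilon^2/(1200(1+L_s)T^2)$, then for all $K$ and $B$,*

$$\frac1C\sum_{c<C}\mathbb E\min_{e<K}|\nabla J(\theta_{c,e})|\le\frac4{\epsilon C}+9M\rho+\frac{\epsilon}{4H},\tag{2}$$

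$$\frac1C\sum_{c<C}\mathbb E|\nabla J(\theta_{c,0})|\le\frac4{\epsilon C}+9M\rho+\frac{\epsilon}{4H}+\frac{L_sT\epsilon}2.\tag{3}$$

*If step 3 instead returns the $\theta_{c,e}$ with the largest $\hat L_c$, the same bounds hold under the weaker condition $\max_e\bar\eta_e\le\epsilon/(10(1+L_s)T^2)$.*

The cycle length $H$ is not bounded from above, and both bounds decrease in $H$. For example, the constant rate $\bar\eta_e=\sigma/\sqrt K$ gives $H=\sigma\sqrt K$. Nothing is assumed about the distance travelled by the parameters, the largest ratio, or the fraction of clipped samples.

The terms $1/(\epsilon C)$ and $\epsilon$ show that the clipping range is the effective step size. With $\delta=0$, $\epsilon=C^{-1/2}$, $n\ge C\log C$ and $H\ge1$, both bounds are $O(C^{-1/2})$.

**Corollary 6.3 (Annealed clipping).** *Let $\delta=0$ and let $\epsilon_c$ decrease, with $\sum\epsilon_c=\infty$ and $\sum\epsilon_c^2<\infty$. Suppose each cycle satisfies the conditions of Theorem 6.2, with $H\ge1$ and $n_c\ge\epsilon_c^{-2}\log(1/\epsilon_c)$. Then almost surely $J(\theta_{c,0})$ converges and $\liminf_c|\nabla J(\theta_{c,0})|=0$.*

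**Remark 6.4 (What reuse buys).** The number of rollouts required by (2) does not depend on $L_s$. No tuning of a method with one gradient per cycle achieves this, by a standard resisting oracle argument [14].

Take a bandit with two arms and rewards $\pm\frac12$ of means $\pm\frac14$. Consider any deterministic method that sees only exact gradients, and let $\Theta$ be the set of its first $C$ queries when every answer is $\frac18$. Give the better arm the probability

$$\tfrac12+\tfrac14\int_{-\infty}^\theta\big(1-C\,\mathrm{dist}(x,\Theta)\big)_+dx\ \in\ [\tfrac12,\tfrac34].$$

The score is bounded by one, $L_s\le C+1$, and $\nabla J=\frac18$ on $\Theta$. Such a method therefore needs order $L_s$ cycles to visit a point with smaller gradient. By (2), PPO needs only an absolute constant number of rollouts to do so with probability, say, $0.99$.

## 7 Conclusion and Future Work

Asymmetric clipping turns the noise of advantage estimates into a penalty, and this penalty makes unlimited sample reuse safe. Models of PPO with exact advantages or symmetric clipping lose the mechanism and can behave differently from the algorithm.

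The results have limits. They concern stationarity, they take the critic as given, and they are informative only for small $\epsilon$. Proposition 4.4 and Theorem 5.1(b) are statements about the ascent inequality, and we do not show that gradient dynamics follow those policy sequences. Natural next steps are (i) a sampled version of Theorem 5.1(a) in which the capacity of the policy class replaces $|\mathcal S|$, and (ii) a joint analysis with a critic trained on the same buffer.

## References

[1] Q. Dai, Y. Liu, Z. Wen. High-probability global convergence of stochastic PPO-Clip with regularized policy objectives. arXiv:2612.14570, 2026.

[2] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[3] L. Döring, D. Schmidt, M. Melcher, S. Kassing, B. Wille, T. Aach, S. Weissmann. An approximate ascent approach to prove convergence of PPO. arXiv:2602.03386, version of February 2026.

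[4] L. Engstrom et al. Implementation matters in deep policy gradients: A case study on PPO and TRPO. *ICLR*, 2020.

[5] C. C.-Y. Hsu, C. Mendler-Dünner, M. Hardt. Revisiting design choices in proximal policy optimization. arXiv:2009.10897, 2020.

[6] A. Huang, N. Jiang, S. Kakade, S. Malladi, A. Krishnamurthy, D. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

[7] N.-C. Huang, P.-C. Hsieh, K.-H. Ho, I-C. Wu. PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*, 2024.

[8] R. Jin, S. Li, B. Wang. On stationary point convergence of PPO-Clip. *ICLR*, 2024.

[9] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[10] R.-A. Lascu, D. Šiška, Ł. Szpruch. PPO in the Fisher-Rao geometry. arXiv:2506.03757, 2025.

[11] X. Li, Z. Zhu, A. M.-C. So, J. D. Lee. Incremental methods for weakly convex optimization. arXiv:1907.11687, 2019.

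[12] Y. Liu, Q. Dai, J. Zhang, Z. Wen. Non-asymptotic global convergence of PPO-Clip. arXiv:2512.16565, 2025.

[13] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] J. Queeney, I. Paschalidis, C. Cassandras. Generalized proximal policy optimization with sample reuse. *NeurIPS*, 2021.

[16] J. Schulman, S. Levine, P. Moritz, M. Jordan, P. Abbeel. Trust region policy optimization. *ICML*, 2015.

[17] J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[18] R. Shao et al. Spurious rewards: Rethinking training signals in RLVR. arXiv:2506.10947, 2025.

[19] J. Su, M. Liu, Y. Zhang, C. Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273, 2026.

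[20] Y. Wang, H. He, C. Wen, X. Tan. Truly proximal policy optimization. arXiv:1903.07940, 2019.

## A Notation and preliminary results

Split $r-1=u+v$, where $u=\mathrm{clip}(r-1,-\epsilon,\epsilon)$. Checking the three ranges of $r$ gives

$$L_w(\pi')=\sum\big[(w_+-w_-)u-w_-v_+-w_+v_-\big].\tag{4}$$

The following facts are standard and do not need positivity of $\pi'$.

**Lemma A.1.** *Let $D=D(\pi,\pi')$, and let $\sum_t$ denote a sum over the states or pairs at one fixed time $t$. Then:*

*(a) $J(\pi')-J(\pi)=\sum\nu(r-1)Q'$.*

*(b) $\sum_t|d'-d|\le D$ and $\sum_t|\nu'-\nu|\le D$.*

*(c) $\sum_t\nu|Q'-Q|\le\Gamma D/2$ and $\sum_t\nu|\mathbb A'-\mathbb A|\le\Gamma D$. Here $\Gamma\le1$.*

*Proof.* We have

$$V'-V=\sum_a(\pi'-\pi)Q'+\sum_a\pi(Q'-Q),\qquad(Q'-Q)(s,a)=\sum_{s'}p(s';s,a)(V'-V)(s').\tag{5}$$

Iterating gives (a). Since $|\sum_a(\pi'-\pi)Q'|\le\frac\Gamma2\sum_a|\pi'-\pi|$, the same iteration bounds both $\sum_td|V'-V|$ and $\sum_t\nu|Q'-Q|$ by $\Gamma D/2$. This gives (c). Part (b) follows by induction on $t$ from $\nu'-\nu=(d'-d)\pi'+d(\pi'-\pi)$. ∎

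## B Pruned ascent theory

### B.1 The pruned value function

Write $k=|\mathcal A|$. For two policies let $\pi_x=\pi+x(\pi'-\pi)$, and mark the quantities of $\pi_x$ by a subscript $x$.

**Lemma B.1.** *Let $\lambda\in(0,1]$ and put*

$$q=\frac{\lambda}{10kT},\qquad b_0=p_*q^T,\qquad M_1=\frac{11Tk^Tq^{1-T}}{p_*}.$$

*For every $b\in(0,b_0]$ one can assign to each policy a number $\Phi$ and a function $\tilde{\mathbb A}(s,a)$ such that $|\Phi|\le\frac12$, $|\Phi-J|\le M_1b$, and*

$$\Phi(\pi')-\Phi(\pi)=\int_0^1\sum d_x\,(\pi'-\pi)\,\tilde{\mathbb A}_x\,dx.\tag{6}$$

*Moreover, for every policy and every pair:*

*(i) $\tilde{\mathbb A}=0$ if $\nu\le b$;*

*(ii) $-\mathbb A_--\lambda\le\tilde{\mathbb A}\le\mathbb A_++\lambda$;*

*(iii) $\nu|\tilde{\mathbb A}-\mathbb A|\le M_1b$.*

*If $d\ge d_*$ for all policies, the same holds with $b_0=\lambda d_*^2/(6kT)$ and $M_1=6kT/d_*$.*

*Proof.* **Step 1: pruning.** For a history $h=(s_0,a_0,\dots,s_t)$ of length $t$, with prefixes $h_i$, put

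$$p[h]=\mu(s_0)\prod_{i<t}p(s_{i+1};s_i,a_i),\qquad\pi[h]=\prod_{i<t}\pi(a_i;s_i),\qquad\pi[h,a]=\pi[h]\pi(a;s_t).$$

We only consider histories with $p[h]>0$. Set $\beta_t=q^{t-T+1}b/p_*$, so that $\beta_0\le q$, $\beta_{t+1}=q\beta_t$ and $\beta_{T-1}=b/p_*$.

Call $h$ *kept* if $\pi[h_i,a_i]>\beta_i$ for all $i<t$. Call $(h,a)$ kept if in addition $\pi[h,a]>\beta_t$. For kept $h$, the threshold $\tau(h)=\beta_t/\pi[h]$ is at most $q$. Define

$$\tilde\pi(a;h)=\big(\pi(a;s_t)-\tau(h)\big)_+,\qquad z(h)=\sum_a\tilde\pi(a;h)\ge1-k\tau(h),\qquad\pi^\circ=\tilde\pi/z.$$

The history-dependent policy $\pi^\circ$ produces only kept pairs. Let $V^\circ,Q^\circ,\mathbb A^\circ$ be its value functions and advantage, and set $\Phi(\pi)=J(\pi^\circ)$.

For a kept pair let $\iota=\min\{q\,\pi[h,a],\beta_0\}$. Since $\beta_t<\pi[h,a]\le\pi[h_i]$, we have

$$\beta_{t+1}\le\iota,\qquad\pi[h,a]\,\tau(h_i)\le\iota\quad(i\le t).\tag{7}$$

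**Step 2: surviving advantages barely change.** Both $\pi$ and $\pi^\circ$ dominate $\tilde\pi$, with excess mass $1-z(h)$, and all values lie in $[-\frac12,\frac12]$. Hence

$$|V^\circ(h)-V(s_t)|\le k\tau(h)+\sum_{a:\,(h,a)\text{ kept}}\pi(a;s_t)\,|Q^\circ(h,a)-Q(s_t,a)|.$$

Let $E_t$ be the maximum of $\pi[h]\,|V^\circ(h)-V(s_t)|$ over kept histories of length $t$, with $E_T=0$. On kept pairs, $\pi[h,a]\,|Q^\circ-Q|\le E_{t+1}$. Thus $E_t\le k\beta_t+kE_{t+1}$, and since $kq\le\frac12$, backward induction gives $E_t\le2k\beta_t$.

In particular $|\Phi-J|\le2k\beta_0\le M_1b$. By (7), every kept pair satisfies

$$\pi[h,a]\,|\mathbb A^\circ(h,a)-\mathbb A(s_t,a)|\le2k\beta_{t+1}+2k\,\pi[h,a]\tau(h)\le4k\iota.\tag{8}$$

**Step 3: the derivative.** The probability of each trajectory under $\pi^\circ$ is continuous in $\pi$. Indeed, when a trajectory ceases to be kept, the factor of its first failing pair tends to zero and all other factors are at most one. Along a segment each $\pi_x[h,a]$ is a polynomial in $x$, so the set of kept pairs changes only finitely often. Thus $x\mapsto\Phi(\pi_x)$ is continuous and piecewise smooth.

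Fix a point inside a smooth piece, omit the subscript $x$, and let $\ell(s,a)=\frac{d}{dx}\log\pi_x(a;s)$. Put

$$\omega(h)=\prod_{i<t}\Big(1-\frac{\beta_i}{\pi[h_i,a_i]}\Big)\in[0,1],\qquad\zeta(h)=\prod_{i\le t}z(h_i)^{-1}.$$

Since $kTq\le\frac1{10}$, we have $0\le\zeta(h)-1\le2k\sum_{i\le t}\tau(h_i)\le1$. The probability of $h$ under $\pi^\circ$, divided by $z(h)$, equals $p[h]\pi[h]\omega(h)\zeta(h)$. Moreover

$$\sum_a\frac{d\pi^\circ}{dx}Q^\circ=\frac1z\sum_a\frac{d\tilde\pi}{dx}\mathbb A^\circ,\qquad\frac{d\tau(h)}{dx}=-\tau(h)\sum_{i<t}\ell(s_i,a_i).$$

The policy gradient theorem on the tree of histories therefore gives

$$\frac{d\Phi}{dx}=\sum_{(h,a)\text{ kept}}p[h]\,\omega(h)\zeta(h)\,\mathbb A^\circ(h,a)\Big(\pi[h,a]\,\ell(s_t,a)+\beta_t\sum_{i<t}\ell(s_i,a_i)\Big).$$

Assign each term $\ell(s_i,a_i)$ to the prefix $(h_i,a_i)$, which is kept. The derivative becomes $\sum_{(h,a)\text{ kept}}\chi(h,a)\,\ell(s_t,a)$, with coefficients $\chi$ that depend only on the current policy.

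The extensions of $(h,a)$ of length $t+j$ have total $p$-weight $k^{j-1}p[h]$, and each has at most $k$ kept actions. All extensions together contribute to $\chi(h,a)$ at most

$$2p[h]\beta_t\sum_{j\ge1}(kq)^j\le4k\,p[h]\,\iota$$

in absolute value. By (7) and (8), the pair's own term differs from $p[h]\pi[h,a]\omega(h)\mathbb A(s_t,a)$ by at most $(2kT+4k)p[h]\iota$. Hence

$$\big|\chi(h,a)-p[h]\pi[h,a]\,\omega(h)\,\mathbb A(s_t,a)\big|\le10kT\,p[h]\,\iota.\tag{9}$$

**Step 4: the three properties.** Define $\nu(s,a)\tilde{\mathbb A}(s,a)$ as the sum of $\chi(h,a)$ over the kept pairs with $h$ ending in $s$. Then (6) holds. Note that $\nu(s,a)=\sum_hp[h]\pi[h,a]$, summed over all $h$ ending in $s$.

If one of these pairs is kept, then $\nu>p_*\beta_{T-1}=b$. This proves (i).

By (9) and $\iota\le q\pi[h,a]$, the number $\tilde{\mathbb A}$ is within $10kTq=\lambda$ of $\bar\omega\mathbb A$ for some $\bar\omega\in[0,1]$. This proves (ii).

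For (iii), a pair that is not kept has $\pi[h,a]\le\beta_0$, and a kept pair has $\pi[h,a](1-\omega(h))\le\sum_{i<t}\beta_i\le T\beta_0$. Since $\sum_hp[h]\le k^{T-1}$, (9) yields

$$\nu|\tilde{\mathbb A}-\mathbb A|\le k^{T-1}(T+10kT)\beta_0\le M_1b.$$

**Step 5: the case $d\ge d_*$.** Use the constant threshold $\tau=b/d_*\le1/(6kT)$. Then $\pi^\circ$ is a Markov policy, and (6) holds with

$$\tilde{\mathbb A}=\mathbf 1_{\pi>\tau}\,\frac{d^\circ\mathbb A^\circ}{d\,z}.$$

Since $\sum_a|\pi^\circ-\pi|\le2k\tau$, Lemma A.1 and (5) show that $|\Phi-J|$, $|d^\circ-d|$ and $|\mathbb A^\circ-\mathbb A|$ are at most $2kT\tau$. The same bound holds for $1/z-1$. Thus $d\,|\tilde{\mathbb A}-\mathbb A|\le6kT\tau$ where $\pi>\tau$. Elsewhere $\tilde{\mathbb A}=0$ and $\nu\le\tau$. This gives (ii) and (iii). Finally, $\nu\le b$ implies $\pi\le\tau$, which gives (i). ∎

### B.2 Proof of Theorem 4.3

Apply Lemma B.1 with $\lambda=\kappa/8$, and set

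$$\bar D=\frac{8Z\rho}\kappa,\qquad b=\frac{2\bar D}\lambda=\frac{128Z\rho}{\kappa^2},\qquad M=\frac{384Z^2}{\kappa^2}\max\{M_1,1/b_0\}.$$

In both cases of the lemma, this $M$ is at most the constant stated in the theorem. If $b>b_0$, then $M\rho\ge T$, and $\Phi_\rho=0$ works because $L_w\le T\epsilon$. Otherwise let $\Phi_\rho=\Phi$. Then $|\Phi_\rho-J|\le M_1b\le M\rho$.

**The trust region.** By (4), $L_w(\pi')\ge-\rho$ implies $\sum w_+v_-\le T\epsilon+\rho$. As $v_-\le1$ and $w_+\ge\kappa\nu-\rho$, we get $\kappa\sum\nu v_-\le3Z\rho$. Both policies sum to one in every state, so

$$D(\pi,\pi')=2\sum\nu(1-r)_+\le2T\epsilon+6Z\rho/\kappa\le\bar D.$$

**The slopes.** By (6),

$$\Phi(\pi')-\Phi(\pi)=\sum\nu\bar{\mathbb A}\,(u+v),\qquad\bar{\mathbb A}=\int_0^1\frac{d_x}{d}\,\tilde{\mathbb A}_x\,dx.$$

We claim that every pair satisfies

$$-w_-\le\nu\bar{\mathbb A}\le w_+,\qquad|\nu\bar{\mathbb A}-(w_+-w_-)|\le3M_1b.\tag{10}$$

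We use Lemma A.1 with $D(\pi,\pi_x)\le\bar D=\lambda b/2$.

If $\nu\le b/2$, then $\nu_x\le b$ for all $x$, so $\bar{\mathbb A}=0$ by (i). Since $|w_+-w_-|\le b/2+\rho$, (10) holds.

If $\nu>b/2$, then $|d_x/d-1|$ and $|\mathbb A_x-\mathbb A|$ are at most $\bar D/\nu\le\lambda$, and $\nu\le2\nu_x$. With $|\tilde{\mathbb A}_x|\le2$, properties (ii) and (iii) give

$$-\mathbb A_--4\lambda\le\bar{\mathbb A}\le\mathbb A_++4\lambda,\qquad\nu|\bar{\mathbb A}-\mathbb A|\le3\bar D+2M_1b.$$

The second half of (10) follows because $\rho+3\bar D\le b$. For the first half, accuracy gives both $w_\pm\ge\kappa\nu-\rho$ and $w_\pm\ge w_\mp\pm\nu\mathbb A-\rho$. Since $\nu>b/2\ge4\rho/\kappa$, it follows that

$$w_\pm\ge\nu(\mathbb A_\pm+\kappa)-2\rho\ge\nu(\mathbb A_\pm+4\lambda).$$

This proves (10).

**Conclusion.** By (10),

$$\nu\bar{\mathbb A}(u+v)\ge(w_+-w_-)u-w_-v_+-w_+v_--3M_1b\,\epsilon.$$

Sum over the $Z$ pairs and use (4) and $3ZM_1b\le M\rho$. ∎

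### B.3 Proof of Theorem 5.1(a)

Let $\bar Q=Q'-\sum_a\pi Q'$ and $W=\sum\nu|v|$. Then $|\bar Q|\le\Gamma$ and $D\le T\epsilon+W$. By Lemma A.1(c),

$$\sum\nu|\bar Q-\mathbb A|\le2\sum\nu|Q'-Q|\le T\Gamma D.$$

By Lemma A.1(a),

$$J(\pi')-J(\pi)=\sum\nu(u+v)\bar Q\ge\sum\nu u\mathbb A-\epsilon T\Gamma(T\epsilon+W)-\Gamma W.$$

By (4), $L(\pi')\le\sum\nu u\mathbb A-\kappa W$. The claim follows from $\kappa\ge(1+T\epsilon)\Gamma$. ∎

## C Convergence Proofs

### C.1 Proof of Theorem 6.1

A rollout visits each pair at most once. Given the past, each $w_\pm(s,a)$ is therefore an average of $n$ independent variables in $[0,1]$. By Hoeffding's inequality it deviates from its mean by more than $\sqrt{\log(1/\epsilon)/n}$ with probability at most $2\epsilon^2$. By Assumption 3.1, the buffer is thus $\rho$-accurate outside an event of probability at most $4Z\epsilon^2$.

The difference $\hat L_c(\pi_{c+1})-\Phi_\rho(\pi_{c+1})+\Phi_\rho(\pi_c)$ is at most $M\epsilon\rho$ for an accurate buffer, and at most $T+1$ always. Its expectation is at most $2M\epsilon\rho$. Summing over $c$ gives the first claim.

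For an accurate buffer and $\pi'\in\mathcal N(\pi_c)$, we have $v=0$ and $D\le T\epsilon$. Lemma A.1 gives

$$J(\pi')-J(\pi_c)=\sum\nu u\mathbb A+\sum\nu u(Q'-Q)\le\hat L_c(\pi')+Z\epsilon\rho+T^2\epsilon^2/2.$$

For other buffers use $J(\pi')-J(\pi_c)\le1$ and $\hat L_c(\pi_{c+1})\ge0$. The second claim now follows from the first. ∎

### C.2 Important properties of a cycle

Fix a cycle, omit its index, and put $\Lambda=1+L_s$. Write

$$\hat L=\sum_if_i,\qquad f_i=\min\big(\alpha_i(r^i-1),\epsilon|\alpha_i|\big),\qquad\sum_i|\alpha_i|\le T,$$

with $\alpha_i=\hat{\mathbb A}^i/n$. For $n=\infty$, use two terms $\alpha=\pm\bar w_\pm$ per pair. Let $g_i=\alpha_i\nabla r^i$ if term $i$ is unclipped, and $g_i=0$ otherwise. A minibatch step adds $\bar\eta_e\sum_{i\in\mathcal B}g_i$. The next two lemmas hold for every buffer and every order of the samples.

**Lemma C.1 (Reshuffling is almost monotone).** *If $1200\Lambda T^2\sigma\le\epsilon^2$, then $\hat L(\theta_K)\ge\max_{e\le K}\hat L(\theta_e)-\epsilon^2$.*

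*Proof.* Let $\varphi_i=3|\alpha_i|-f_i$. Where term $i$ is unclipped, $|\alpha_i|r^i\le|\alpha_i|+|f_i|\le\varphi_i$. Hence $|g_i|\le\varphi_i$ everywhere, and Grönwall's inequality gives $\varphi_i(y)\le\exp(|y-\theta|)\varphi_i(\theta)$.

Consider a point $\theta$ with $\hat L(\theta)\ge-2T$, and put $G_i=3\varphi_i(\theta)$. Then $\sum_iG_i\le15T$. On the unit ball around $\theta$ we have $|g_i|\le\varphi_i\le G_i$, and $f_i$ is $G_i$-Lipschitz. For $y,y'$ within distance $\frac12$ of $\theta$,

$$f_i(y)\le f_i(y')+\langle g_i(y'),y-y'\rangle+\Lambda G_i|y-y'|^2.\tag{11}$$

If term $i$ is clipped at $y'$, this holds because $f_i(y')$ is its maximal value. Otherwise write $r^i(y)=r^i(y')\exp(\xi)$. Then $|\xi|\le|y-y'|\le1$, and $\xi$ differs from its linearization at $y'$ by at most $L_s|y-y'|^2/2$. Now (11) follows from $f_i\le\alpha_i(r^i-1)$ and $|\exp(\xi)-1-\xi|\le\xi^2$.

Run one epoch from $\theta$ with step $\bar\eta\le\sigma$, ending at $\theta^+$. By induction over the minibatches, all its iterates lie within $15T\bar\eta\le1/(2\Lambda)$ of $\theta$. Let $\theta^i$ be the iterate at which term $i$ is used. For $|y-\theta|\le\frac12$, (11) with $y'=\theta^i$ gives

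$$\langle g_i(\theta^i),y-\theta\rangle\ge f_i(y)-f_i(\theta)-2\Lambda G_i|y-\theta|^2-60\,G_iT\bar\eta.$$

Summing over $i$ and expanding the square yields

$$|\theta^+-y|^2\le|\theta-y|^2-2\bar\eta\big[\hat L(y)-\hat L(\theta)-30\Lambda T|y-\theta|^2\big]+2025\,T^2\bar\eta^2.\tag{12}$$

Define the envelope $F(\theta)=\max_y\{\hat L(y)-|y-\theta|^2/(2\sigma)\}$. Since $\hat L\le T$, a maximizer $y$ exists and satisfies

$$\frac{|y-\theta|^2}{2\sigma}\le\hat L(y)-\hat L(\theta)\le3T.$$

Thus $|y-\theta|\le\frac12$, and the bracket in (12) is nonnegative. Using this $y$ in the definition of $F(\theta^+)$, and using the Lipschitz constant $15T$, we obtain

$$F(\theta^+)\ge F(\theta)-1013\,T^2\bar\eta^2/\sigma,\qquad\hat L(\theta)\le F(\theta)\le\hat L(\theta)+113\,T^2\sigma.\tag{13}$$

Suppose inductively that $\hat L(\theta_e)\ge-T$ for all $e\le j$. The Lipschitz bound gives $\hat L(\theta_{j+1})\ge-T-225T^2\sigma\ge-2T$, so (13) applies at $\theta_0,\dots,\theta_{j+1}$. As $\sum_e\bar\eta_e^2=\sigma^2$, for every $e\le j$ we get

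$$\hat L(\theta_{j+1})\ge\hat L(\theta_e)-1126\,T^2\sigma\ge\hat L(\theta_e)-\epsilon^2.$$

Since $\hat L(\theta_0)=0$, the case $e=0$ continues the induction. The case $j=K-1$ is the claim. ∎

**Lemma C.2 (Progress before the first clip).** *If $10\Lambda T^2\bar\eta_e\le\epsilon$ for all $e$, then some $e<K$ satisfies $|\theta_e-\theta_0|\le\epsilon/4$ and*

$$|\nabla\hat L(\theta_e)|\le\frac4\epsilon\max_{j\le K}\hat L(\theta_j)+\epsilon+\frac\epsilon{4H}.$$

*Proof.* In the ball of radius $\epsilon/2$ around $\theta_0$ we have $|r^i-1|<\epsilon$. There $f_i$ is differentiable, $|\nabla f_i|\le2|\alpha_i|$, and $\nabla f_i$ is $2\Lambda|\alpha_i|$-Lipschitz.

Let $e^*$ be the first index with $|\theta_e-\theta_0|>\epsilon/4$, or $K$ if there is none. An epoch $e<e^*$ moves by at most $2T\bar\eta_e\le\epsilon/5$ and stays in the ball. Its increment is

$$\Delta_e=\bar\eta_e(\nabla\hat L(\theta_e)+\xi_e),\qquad|\xi_e|\le4\Lambda T^2\bar\eta_e.$$

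By smoothness,

$$\hat L(\theta_{e+1})-\hat L(\theta_e)\ge|\Delta_e|\big(|\nabla\hat L(\theta_e)|-2|\xi_e|-\Lambda T|\Delta_e|\big)\ge|\Delta_e|\big(|\nabla\hat L(\theta_e)|-\epsilon\big).$$

Let $g=\min_{e<e^*}|\nabla\hat L(\theta_e)|-\epsilon$. If $g\le\epsilon/(4H)$ we are done, because $\hat L(\theta_0)=0$. Otherwise $\sum_{e<e^*}|\Delta_e|\ge\epsilon/4$: either the iterates left the smaller ball, or $e^*=K$ and the sum is at least $Hg$. Hence $\hat L(\theta_{e^*})\ge g\epsilon/4$. ∎

### C.3 Proof of Theorem 6.2

Write $\hat L_c^+=\hat L_c(\theta_{c+1,0})$. By Lemma C.1, or by the choice of the best epoch,

$$0\le\max_e\hat L_c(\theta_{c,e})\le\hat L_c^++\epsilon^2.$$

In particular Theorem 6.1 applies.

Let the buffer be $\rho$-accurate and let $|\theta-\theta_{c,0}|\le\epsilon/4$. Then $\nabla\hat L_c(\theta)=\sum(w_+-w_-)\,r\,\nabla\log\pi_\theta$ and $D\le T\epsilon$. Lemma A.1 gives

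$$|\nabla J(\theta)-\nabla\hat L_c(\theta)|\le\sum|\nu'\mathbb A'-(w_+-w_-)r|\le2T^2\epsilon+Z\rho+T\epsilon\le4Z^2\rho.$$

With Lemma C.2 we obtain

$$\min_{e<K}|\nabla J(\theta_{c,e})|\le\frac4\epsilon(\hat L_c^++\epsilon^2)+\epsilon+\frac\epsilon{4H}+4Z^2\rho.\tag{14}$$

Since $\nabla\hat L_c$ is $2\Lambda T$-Lipschitz in this ball, $|\nabla J(\theta_{c,0})|$ obeys the same bound with $\Lambda T\epsilon/2$ added.

The right side of (14) is always nonnegative. Inaccurate buffers have probability at most $4Z\epsilon^2$, and $|\nabla J|\le T$ always. Take expectations, average over $c$, and apply Theorem 6.1. The remaining terms are at most $M\rho$ because $M\ge384Z^2$. This proves (2) and (3). ∎

### C.4 Proof of Corollary 6.3

Let $\rho_c$ be $3\epsilon_c$ rounded up to a power of two. By the Borel–Cantelli lemma, almost surely all but finitely many buffers are $\rho_c$-accurate. Put $Y_c=\Phi_{\rho_c}(\pi_c)$. For all large $c$, Theorem 4.3 gives

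$$Y_{c+1}-Y_c\ge(\hat L_c^++\epsilon_c^2)-(6M+1)\epsilon_c^2-2M\rho_c\mathbf 1_{\rho_{c+1}\ne\rho_c}.$$

The first term is nonnegative, the other two are summable, and $Y_c$ is bounded. Hence $Y_c$ converges and $\sum_c(\hat L_c^++\epsilon_c^2)<\infty$. Since $|Y_c-J(\pi_c)|\le M\rho_c\to0$, the values converge. The version of (14) for $\theta_{c,0}$ gives $\sum_c\epsilon_c|\nabla J(\theta_{c,0})|<\infty$, and $\sum_c\epsilon_c=\infty$ completes the proof. ∎

## D Counterexamples

### D.1 Proof of Theorem 5.2

**The MDP.** It starts in state $1$ or $2$ with equal probability. Action $a\in\{\pm1\}$ leads to state $y_a$. There, action $a'\in\{\pm1\}$ pays a reward $\pm\frac12$ with mean $aa'/4$. Remark 3.2 gives $\kappa=\frac1{16}$ for the Monte Carlo estimator.

Let $\pi_\theta(+1;s)=1/(1+\exp(-\langle\theta,\phi(s)\rangle))$, with

$$\phi(1)=(1,0),\qquad\phi(2)=(\epsilon/4,0),\qquad\phi(y_\pm)=(0,1).$$

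The mean actions in these states are $z_1=\tanh(\theta_1/2)$, $z_2=\tanh(\epsilon\theta_1/8)$ and $z=\tanh(\theta_2/2)$. With $\bar z=(z_1+z_2)/2$ we have $J=\bar zz/4$, so $\sup J=\frac14$.

**A set of bad parameters.** Put $z_*=\epsilon/(2-\epsilon)$ and

$$U=\big\{\theta:\ \theta_1\theta_2<0,\ \ |z_2|,|z|\in[0.9z_*,1.1z_*]\big\}.$$

This set is compact and has nonempty interior. On $U$ we have $0.45\epsilon\le|z_2|\le\epsilon|\theta_1|/8$, so $|\theta_1|\ge3.6$, $|z_1|\ge0.94$ and $|\bar z|\ge0.47$. Also $|z_2|,|z|\le0.65\epsilon<0.2$. Therefore $J<0$ and

$$|\partial J/\partial\theta_2|=|\bar z|(1-z^2)/8\ge\tfrac1{20}.$$

It remains to show that a cycle maps $U$ into $U$. By symmetry assume $\theta_1>0>\theta_2$ at its start, and use primes for values during the cycle. The two coordinates evolve independently within the cycle, and one step changes each mean action by at most $\eta$. In a state whose mean action moves from $x$ to $x'$, the ratio of action $a$ leaves $[1-\epsilon,1+\epsilon]$ exactly when $|x'-x|>\epsilon(1+ax)$.

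**First coordinate.** For $j\in\{1,2\}$, the unclipped term $\nu\mathbb A(r-1)$ of the pair $(j,a)$ is

$$\tfrac1{16}(1-az_j)\,z\,(z_j'-z_j).$$

As $z<0$, all four terms increase when $\theta_1$ decreases. The two clipping rules therefore agree, and $\theta_1$ decreases until all four terms are clipped. The terms of state $1$ are clipped once $\theta_1'\le0$, because $0.94>2\epsilon$. Those of state $2$ are both clipped exactly when $z_2'<z_2-\epsilon(1+z_2)$, and this threshold is negative. The final $z_2'$ is thus within $\eta$ of $-(\epsilon-(1-\epsilon)|z_2|)$.

**Second coordinate.** The unclipped term of $(y_a,a')$ is

$$\tfrac1{16}\,a(1+a\bar z)(1-a'z)(z'-z).$$

For $0\le z'-z\le\epsilon(1+|z|)$, the term of $(y_+,-1)$ is active. Under either rule the total slope in $z'$ is then at least

$$\tfrac1{16}\big[(1+\bar z)(1-|z|)-2(1-\bar z)\big]\ge\tfrac1{16}(1.47\cdot0.8-1.06)>0.$$

For larger $z'$, both terms of $y_+$ are clipped and the slope is nonpositive. So $z'$ rises to $z+\epsilon(1+|z|)=\epsilon-(1-\epsilon)|z|$ and then stays within $\eta$ of this value.

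**Invariance.** Until they reach their thresholds, both coordinates move at speeds bounded below uniformly on the compact set $U$. Both thresholds are therefore reached if $\eta K\ge H_0(\epsilon)$.

The map $x\mapsto\epsilon-(1-\epsilon)x$ fixes $z_*$ and contracts by the factor $1-\epsilon$. At the end of the cycle both signs have flipped, and $|z_2'|$ and $|z'|$ are within $0.1(1-\epsilon)z_*+\eta\le0.1z_*$ of $z_*$. Thus the new parameter lies in $U$. ∎

### D.2 Proof of Theorem 5.1(b)

In this proof and the next, let $\hat{\mathbb A}=\pm1$ with probabilities $\kappa+\mathbb A_\pm$, and $\hat{\mathbb A}=0$ otherwise. This estimator is unbiased and has noise level $\kappa$. With $\Delta=d\,(\pi'-\pi)$, formula (1) reads

$$L(\pi')=\sum\big[\min(\mathbb A\Delta,\epsilon\nu|\mathbb A|)-\kappa(|\Delta|-\epsilon\nu)_+\big].\tag{15}$$

This expression is continuous in $(\pi,\pi')$, including at policies with zero entries. We may therefore use such policies and afterwards mix in an arbitrarily small multiple of the uniform policy.

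The initial state offers a safe action with return $\Gamma$, and $\ell$ doors. Each door leads to its own state, in which one action pays $\Gamma$ and the others pay $0$. Put $x=(\Gamma-\kappa)/(2\Gamma)$.

The first policy chooses door $j$ with probability $x\epsilon(1-\epsilon)^{j-1}$ and otherwise the safe action. It collects $\Gamma$ behind door $\ell$ and $0$ behind all other doors. The next policy rotates the roles: door $j<\ell$ takes the role of door $j+1$, and door $\ell$ takes the role of door $1$. Repeating the rotation gives a periodic sequence with the same value of $L$ at every step.

Let $\ell\to\infty$ in (15). The initial value tends to $\Gamma(1-x)$, and there are three contributions.

- The doors $j<\ell$ have $Q=0$ and $\Delta=-\epsilon\nu$. Their contribution tends to $\epsilon x\Gamma(1-x)$.
- Door $\ell$ has $\mathbb A\ge0$, $\nu\to0$ and $\Delta\to x\epsilon$. Its contribution tends to $-\kappa x\epsilon$.
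- At time $1$ the policy changes only behind doors $\ell-1$ and $\ell$, whose probabilities tend to zero.

Hence $L\to\epsilon x(\Gamma(1-x)-\kappa)=\epsilon(\Gamma-\kappa)^2/(4\Gamma)$, and a large finite $\ell$ proves the claim. ∎

### D.3 Proof of Proposition 4.4

At every time there are two live states, and from time $1$ on there is also an absorbing state with zero reward. The initial state is a uniformly chosen live state. The actions *good* and *bad* pay $\frac14$ and $-\frac14$ and lead to the absorbing state. The action *next* pays $0$ and leads to a uniformly chosen live state of the next time. Let $\epsilon=\rho=2^{1-T}$.

We define a sequence of policy changes that *spoils* a live state $y$ at time $t\le T-2$. It presupposes that $y$ is reached with probability $2^{-t-1}$ and plays *good*, and that the other live state of time $t$ does not play *next*.

1. Set both live states of time $t+1$ to *good*. They are not visited, so this step has $L=0$.
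2. Shift $y$ from *good* to *next* in steps with $|\Delta|=\epsilon$.
3. If $t<T-2$, spoil the two live states of time $t+1$ in turn. If $t=T-2$, item 2 is a single step, and in that same step we switch both of these states to *bad*. This does not change $L$, since the old policy does not visit them.
4. Shift $y$ from *next* to *bad* in steps with $|\Delta|=\epsilon$.

Each shift exchanges two actions of zero advantage, so it has $L\ge-2\kappa\epsilon$ by (15).

Start with *good* at time $0$ and *bad* elsewhere, and spoil both initial states. This takes $2/\epsilon$ shifts for each time $t\le T-2$, and fewer than $2/\epsilon$ steps of the first type. The sum of $L$ over these steps is at least $-4\kappa(T-1)$.

Now move both initial states from *bad* back to *good*, in $4/\epsilon$ equal steps. At least $2/\epsilon$ of them start with a probability of *good* in $[\frac14,\frac34]$. These steps are unclipped and have $L=\epsilon/8$. The others have $L\ge-\kappa\epsilon/2$.

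The policy has returned to its starting point after at most $(2T+4)/\epsilon$ steps. Every step has $L>-\rho$, the expected weights are $\rho$-accurate, and the sum of $L$ is at least $\frac14-4\kappa T=\frac18$. Summing Theorem 4.3 over the period gives

$$0\ge\tfrac18-(2T+4)M\epsilon,$$

that is, $M\ge2^T/(32(T+2))$. ∎
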